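\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tow}{\operatorname{tow}}
\allowdisplaybreaks

\begin{document}
\title{Large Lossless Random Access Networks of Anonymous Finite-State Nodes\\ Saturate at Every Positive Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ anonymous nodes that send Bernoulli updates over a slotted collision channel and never discard a packet. Each node runs a randomized automaton with $K$ states, which knows about its buffer only whether it is empty. CSMA/CA with a bounded window is an example. At a small total load $\lambda$, decoupled analysis of CSMA/CA predicts mostly empty buffers and an average age of information (AoI) close to $N/\lambda$. We prove that no fixed automaton behaves in this way. For every $\lambda>0$, as $N\to\infty$, the long-run fraction of empty buffers tends to zero and the average AoI divided by $N$ tends to infinity. With an infinite Poisson population, no such automaton is stable at any positive rate. Both results allow arbitrary common feedback, provided that the nonzero probabilities of a node's random choices are bounded away from zero. For fair coins and small $\lambda$, the critical network size is a tower of exponentials of height $K\pm O(1)$ over $1/\lambda$. Below it, an explicit carrier-sensing protocol with dummy transmissions has bounded mean delay and asymptotically minimal AoI. For CSMA/CA with fixed bounded windows of size at least two, the AoI at the best packet rate is $\Theta(N\log N)$.
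\end{abstract}

\section{Introduction}
A monitor that follows many sensors needs recent information from each of them. The age of information (AoI), which is the time elapsed since the newest delivered update was generated, measures how well this need is met \cite{kaul}. When the sensors share a channel, their AoI depends on the access protocol, and the most widely deployed one is CSMA/CA.

The usual analysis of CSMA/CA describes one node by a Markov chain and replaces all the others by a constant collision probability. Bianchi used this decoupling for saturated networks \cite{bianchi}, and Duffy et al. carried it over to unsaturated ones \cite{duffy}. The AoI of a collision-free CSMA model was derived in \cite{maatouk}. Li, Dong, Pan and Fan \cite{li} included collisions, Bernoulli arrivals and infinite buffers, and obtained a closed-form AoI from the decoupled chain. They also computed the packet rate and the network size at which the buffers stop being empty. A mean-field framework for the AoI of finite-state CSMA protocols was recently given in \cite{chen}. According to \cite{li}, a network with a small total load stays unsaturated however many nodes share that load.

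Rigorous results on coupled networks fall into two groups. Protocols that do not listen to the channel tend to be unstable with an infinite population. This was shown for ALOHA in \cite{fgl}, for binary exponential back-off by Aldous \cite{aldous}, and for all back-off protocols by Goldberg and Lapinskas \cite{gl}. Decoupling can also fail for finitely many saturated back-off nodes \cite{combes}. Protocols that do listen can be stable, as tree algorithms \cite{cap,tm} and controlled ALOHA \cite{hajek} show, but these keep an unbounded counter or a real number. Practical CSMA/CA belongs to neither group, since it listens in every slot and has finitely many states. To our knowledge, it was not known whether any protocol of this kind can be stable, or can keep a large network unsaturated.

In this paper we answer both questions for anonymous nodes whose random choices have bounded precision. With an infinite population, every finite-state protocol is unstable at every positive rate, whatever the monitor broadcasts (Theorem~\ref{th:inf}). With $N$ nodes that discard nothing, every fixed finite-state protocol saturates at every fixed positive load as $N$ grows, and its AoI is superlinear in $N$ (Theorem~\ref{th:sat}). With $K$ states, the proof needs $N$ to exceed a tower of exponentials of height $K+1$. For small loads and fair coins, a protocol with dummy transmissions shows that this height is correct up to an additive constant (Theorem~\ref{th:ach}). We also find the order of the best AoI of CSMA/CA with bounded windows (Theorem~\ref{th:csma}). The unbounded windows allowed in \cite{li} are not covered by these results.

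The main new step is an exponential drift inequality, proved by induction on the number of states that are left to serve fresh traffic. Several other ingredients have precedents. Gilbert and Newport \cite{gn} studied automata of bounded precision on a beeping channel. They used the indistinguishability of nodes that make equal random choices, a decaying population as a timer and, following \cite{angluin}, sets of nodes as counters. Splitting sorted coordinates at a large gap is a familiar device, used for example in \cite{combes}. Storing a stack position in a counter driven by the channel comes from tree algorithms \cite{cap,tm}. That frozen counters restrict access to the slot after a transmission is discussed in \cite{tinnirello}.

Section~\ref{sec:model} defines the network and the class of protocols. Section~\ref{sec:main} presents the drift inequality and the four theorems. Section~\ref{sec:comp} compares them with the decoupled model, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

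\section{System Model}\label{sec:model}
The traffic and the channel are those of \cite{li}. Time is divided into slots $t=0,1,\dots$. In each slot, each of $N$ nodes independently generates a packet with probability $p$. The packet joins an infinite first-come-first-served buffer at the end of the slot. The total load is $\lambda=Np$. A transmission takes one slot and succeeds if and only if no other node transmits. A packet leaves its buffer only by being delivered. A node with an empty buffer may send a dummy packet, which occupies the channel and is acknowledged like any other but carries no update.

The buffers start empty. Let $Q_i(t)$ be the buffer length of node $i$ at the start of slot $t$. The node is \emph{backlogged} if $Q_i(t)>0$, and $B(t)$ is the number of backlogged nodes. The history at the start of slot $t$ is $\F_t$.

A \emph{$(K,\varepsilon)$-protocol} is defined as follows.
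\begin{itemize}
\item Each node is in one of $K$ states. In each slot it draws an independent symbol from a fixed distribution in which every symbol has probability at least $\varepsilon$.
\item Whether it transmits is a function of its state, its symbol, and whether it is backlogged.
\item Its next state is a function of these three, of whether it has just succeeded, and of a feedback message $y(t)$ common to all nodes.
\item All nodes use the same two functions. Thus an address used for channel access counts as part of the state.
\end{itemize}
In Theorems~\ref{th:inf} and~\ref{th:sat}, the initial states are arbitrary, the two functions may depend on $t$, $N$ and the load, and $y(t)$ may be any function of the whole history up to the end of slot $t$.

Every fixed probabilistic finite automaton with a finite feedback alphabet is a $(K,\varepsilon)$-protocol for some $\varepsilon>0$. Indeed, it uses finitely many distributions. These can be sampled from uniform variables, and it suffices to know in which of finitely many intervals each variable falls. This includes CSMA/CA with any finite table of windows and any finite-state freezing rule.

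The AoI of node $i$ is $\Delta_i(t)=t-U_i(t)$, where $U_i(t)$ is the generation slot of its newest packet delivered before slot $t$. To fix the initial values, we extend the arrivals to negative slots and regard those packets as delivered. The average AoI is
\begin{equation}
\bar\Delta=\limsup_{M\to\infty}\frac1{MN}\sum_{t=0}^{M-1}\sum_{i=1}^N\E\,\Delta_i(t).
\end{equation}
The mean buffer length $\bar Q$ and the idle probability $p_{\rm idle}$ are the same averages of $Q_i(t)$ and of $\mathbf 1\{Q_i(t)=0\}$.

We also consider the \emph{infinite-population model}. At the end of each slot, an independent Poisson number of nodes with mean $\lambda$ enters, each holding one packet. Their initial states may depend on the past, and each leaves when it succeeds. Here $B(t)$ is the number of nodes present, and $B(0)=0$.

Logarithms have base two unless indicated. We put $\tow_0(x)=x$ and $\tow_{k+1}(x)=2^{\tow_k(x)}$. We write $\lg x=\max\{1,\log x\}$, and $\lg^{(k)}$ for its $k$-fold iterate. Finally, $\|X\|=(\E X^2)^{1/2}$.

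\section{Transmission Behavior and Average AoI of Finite-State Networks}\label{sec:main}
We first show that the backlog drifts upward as long as enough nodes are empty. From this we derive instability, saturation and a lower bound on the AoI. We then give a matching protocol, and finally treat CSMA/CA itself.

\subsection{A Drift Inequality for All Protocols}
Fix a $(K,\varepsilon)$-protocol and an integer
\begin{equation}\label{eq:L}
L\ge\max\{32,\,1/\varepsilon,\,1/\lambda\}.
\end{equation}
Define $\theta_0=L$ and $\theta_{k+1}=2^{\theta_k^{10}}$. Since $\theta_{k+1}^{11}\le 2^{\theta_k^{11}}$, we have
\begin{equation}\label{eq:tower}
\theta_{K+1}\le\tow_{K+1}(L^{11}).
\end{equation}

Let $G$ be a set of backlogged nodes. Divide it into nonempty \emph{classes} according to the state, and let $n_1\le n_2\le\cdots$ be their sizes. The \emph{rank} of $G$ is the largest $k$ with $n_k<\theta_k$, and is zero if there is no such $k$. It is at most $K$. If the rank is $k$, we call the first $k$ classes \emph{light} and the others \emph{heavy}. Each light class has fewer than $\theta_k$ members, while $n_j\ge\theta_j$ for all $j>k$. Heavy classes cannot be served quickly, as the next lemma shows.

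\begin{lemma}\label{lem:twin}
Let $s$ be a finite stopping time, and let $G$ be an $\F_s$-measurable set of backlogged nodes with rank $k$ at time $s$. With conditional probability at least $1-2/\theta_{k+1}$, every member of every heavy class has the following two properties. It does not succeed in slots $s,\dots,s+\theta_k^8-1$. At each time $s,\dots,s+\theta_k^8$, its state is held by at least $\theta_k$ backlogged nodes.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:twin}.
\end{proof}

Let $r(t)$ be the rank of the set of all backlogged nodes. In the $N$-node model, call time $t$ \emph{open} if at least $N/L$ buffers are empty. In the infinite-population model, every time is open.

\begin{proposition}\label{prop:drift}
Consider the infinite-population model, or the $N$-node model with $N\ge\theta_{K+1}$. Let $0\le k\le K$. Let $u\le v$ be bounded stopping times such that every $t$ with $u\le t<v$ is open and has $r(t)\le k$. Then
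\begin{equation}\label{eq:drift}
\E\left[\exp\left(\frac{B(u)-B(v)}{\theta_k^{2}}+\frac{v-u}{\theta_{k+1}}\right)\,\middle|\,\F_u\right]\le6 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

The idea is as follows. At rank $k$, a rare burst of arrivals overflows the light classes and enlarges the heavy ones. To undo this, the protocol must thin out a heavy class, which takes a long time. Meanwhile one state holds a class of intermediate size, so the rank is below $k$. By induction, the backlog then grows by more than the thinning can recover.

\subsection{Instability, Saturation and Average AoI}
The rank condition always holds for $k=K$, and this gives the two converse theorems.

\begin{theorem}\label{th:inf}
In the infinite-population model, every $(K,\varepsilon)$-protocol is unstable at every rate $\lambda>0$. More precisely, with $L$ as in \eqref{eq:L}, almost surely
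\begin{equation}
\liminf_{t\to\infty}\frac{B(t)}{t}\ge\frac1{\tow_{K+1}(L^{11})} .
\end{equation}
\end{theorem}

\begin{theorem}\label{th:sat}
In the $N$-node model, let $L$ satisfy \eqref{eq:L} and let $N\ge\tow_{K+1}(L^{11})$. Under every $(K,\varepsilon)$-protocol,
\begin{equation}\label{eq:sat}
\Pr\{B(t)<(1-2/L)N\}\le e^{-\sqrt N}
\end{equation}
for all sufficiently large $t$. Moreover,
\begin{equation}\label{eq:satage}
p_{\rm idle}\le\frac3L,\qquad \bar\Delta\ge\frac{NL^4}{2}\ge\frac{L^3}{2p}.
\end{equation}
In particular, for fixed $K$, $\varepsilon$ and $\lambda>0$, we have $p_{\rm idle}\to0$ and $\bar\Delta/N\to\infty$ as $N\to\infty$.
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:conv}.
\end{proof}

\begin{remark}
Both restrictions in Theorem~\ref{th:inf} are needed. Tree algorithms are stable at small rates with fair coins and an unbounded counter \cite{cap,tm}. Memoryless nodes are stable at small rates if the monitor broadcasts an access probability that they can sample with unlimited precision \cite{hajek}.

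Theorem~\ref{th:inf} also applies to retry limits. If discarded packets are kept in one extra silent state, it shows that the throughput is strictly less than $\lambda$. Theorem~\ref{th:sat} does need the absence of discarding, since sending each packet once and then dropping it gives an AoI of order $N$ at $\lambda=1$.
\end{remark}

\subsection{A Protocol That Attains the Tower}
We now show that each additional state can postpone saturation by one more exponential. The protocol repeatedly takes a sample of polylogarithmic size from the backlogged nodes and serves the sample recursively. Each level of the recursion costs a single state.

\begin{proposition}\label{prop:cycle}
There are absolute constants $c_0$ and $C_1\ge1$ such that, for every $k\ge1$, there is a $(k+c_0,1/2)$-protocol with the following properties. It does not depend on $t$, $N$ or $p$. It uses dummy packets, and $y(t)$ says only whether the slot was idle or busy. From a common initial state it divides time into cycles, and every node that is backlogged at the start of a cycle succeeds during that cycle. Given the history at the start of a cycle, its length $\Lambda$ is independent of later arrivals. If $n$ nodes are backlogged at that time, then, conditionally,
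\begin{equation}\label{eq:cycle}
\|\Lambda\|\le C_1\,n'\lg^{(k)}n',\qquad n'=\max\{1,n\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

The next lemma passes from buffer lengths to the AoI. It assumes nothing about the service times.

\begin{lemma}\label{lem:age}
Under any protocol, $1\le p\bar\Delta\le(1+\bar Q^{1/2})^2$.
\end{lemma}

\begin{theorem}\label{th:ach}
There are absolute constants $c_2,C_2>0$ such that, whenever $Np\le c_2/\lg^{(k)}N$, the protocol of Proposition~\ref{prop:cycle} satisfies
\begin{equation}
\bar Q\le C_2p,\quad p_{\rm idle}\ge1-C_2p,\quad \bar\Delta\le\frac{1+C_2\sqrt p}{p}.
\end{equation}
In particular, the mean delay $\bar Q/p$ is at most $C_2$.
\end{theorem}
\begin{proof}
The lemma and the theorem are proved in Appendix~\ref{app:ach}.
\end{proof}

\begin{remark}
Let $\varepsilon=1/2$, $K>c_0$ and $\lambda\le\min\{c_2,1/32\}$. Theorems~\ref{th:sat} and~\ref{th:ach} locate the largest network that $K$ states can keep unsaturated.
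\begin{itemize}
\item If $N\le\tow_{K-c_0}(c_2/\lambda)$, some protocol has $p_{\rm idle}=1-O(p)$ and $p\bar\Delta=1+O(\sqrt p)$.
\item If $N\ge\tow_{K+1}(\lceil1/\lambda\rceil^{11})$, every protocol has $p_{\rm idle}\le3\lambda$ and $p\bar\Delta\ge\lambda^{-3}/2$.
\end{itemize}
Lowering the packet rate does not restore a linear AoI, because $\lambda<1/L$ gives $\bar\Delta\ge1/p>NL$. Hence $\inf_p\bar\Delta/N\to\infty$ for any fixed $K$ and $\varepsilon$.
\end{remark}

\subsection{Average AoI of CSMA/CA with Bounded Windows}
Fix integers $w_0\ge2$ and $\bar s\ge0$, and let $W=2^{\bar s}w_0$. A packet that reaches the head of a buffer starts at stage $s=0$, and a collision changes its stage to $\min\{s+1,\bar s\}$. On both occasions the node draws a counter uniformly from $\{0,\dots,2^sw_0-1\}$, using the new stage. A node transmits when its counter is zero. A positive counter decreases by one after an idle slot and is frozen in a busy slot. This is the protocol of \cite{li} with a largest stage.

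\begin{theorem}\label{th:csma}
For this protocol and $N\ge8W^2$, we have $\bar\Delta=\infty$ whenever
\begin{equation}\label{eq:csma}
\lambda>\frac{4W}{\lfloor\log_W(N/(8W))\rfloor}.
\end{equation}
Moreover, $\inf_p\bar\Delta=\Theta(N\log N)$, with constants that depend only on $w_0$ and $\bar s$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:csma}.
\end{proof}

\section{Comparison with the Decoupled Model}\label{sec:comp}
In \cite{li}, the transmission and collision probabilities solve
\begin{equation}
p_{\rm tx}=\frac{p}{1-p_{\rm cl}},\qquad p_{\rm cl}=1-(1-p_{\rm tx})^{N-1}.
\end{equation}
These equations do not involve the windows, so they are unchanged by a largest stage. For small fixed $\lambda$, the smaller solution has $p_{\rm cl}=O(\lambda)$ uniformly in $N$. It leads to $p_{\rm idle}=1-O(1/N)$ and $\bar\Delta=N/\lambda+O(1)$.

By Theorem~\ref{th:csma}, the true AoI with bounded windows is infinite once $N$ is large. By Theorem~\ref{th:sat}, no redesign within our class restores the prediction for all $N$, even with collision detection or help from the monitor. Theorem~\ref{th:ach} shows that the predicted leading terms are attainable at a small constant load as soon as the number of states exceeds, by a constant, the least $k$ with $\lg^{(k)}N=1$.

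The drift in Proposition~\ref{prop:drift} comes from rare bursts, which a fixed-point calculation ignores. Our thresholds are far beyond the reach of simulation, and we have not optimized the constants. The results therefore do not contradict good agreement with the decoupled model for moderate sizes and times.

\section{Conclusion}\label{sec:concl}
Carrier sensing and feedback cannot stabilize anonymous nodes with finitely many states and random choices of bounded precision. If packets are not discarded, a sufficiently large network of such nodes saturates at any positive load, and its average AoI grows faster than its size. For small loads and fair coins, the critical size is a tower whose height is the number of states, up to an additive constant. It remains open to find this constant, and to decide whether the tower can be attained without dummy packets.

\appendix
\subsection{Proof of Lemma \ref{lem:twin}}\label{app:twin}
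\begin{proof}
Let $\theta=\theta_k$ and $T=\theta^8$, and consider a heavy class of size $n\ge\theta_{k+1}=2^{\theta^{10}}$. Each member draws a string of $T$ symbols in the next $T$ slots. Every string has probability at least $\varepsilon^T\ge\theta^{-T}\ge n^{-1/2}$. Hence there are at most $\sqrt n$ strings, and the number of members that draw a given one is binomial with mean at least $\sqrt n$. By the Chernoff bound, every string is drawn by at least $\sqrt n/2\ge\theta$ members, except with probability at most $\sqrt n\,e^{-\sqrt n/8}\le1/n$. The sum of these probabilities over the heavy classes is at most $\sum_{j>k}1/\theta_j\le2/\theta_{k+1}$.

Now take at least $\theta\ge2$ members of one class that draw the same string. As long as they are backlogged and in the same state, they transmit together or not at all. None of them succeeds, so they stay backlogged. They receive the same feedback and move to the same state. Induction over the $T$ slots completes the proof.
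\end{proof}

\subsection{Proof of Proposition \ref{prop:drift}}\label{app:drift}
\begin{proof}
We use induction on $k$. Write
\begin{gather*}
\theta=\theta_k,\quad \eta=\theta^{-2},\quad \kappa=\theta^{-3},\quad T=\theta^8,\\
\beta=2^{-\theta^4},\qquad \gamma=1/\theta_{k+1}=2^{-\theta^{10}}.
\end{gather*}
Note that $\theta\ge32$, $k\theta+1\le\theta^2$ and $\gamma\le\kappa/2$.

\emph{Step 1: intervals of lower rank.} Let $u'\le v'$ be bounded stopping times such that all times in $[u',v')$ are open and have rank less than $k$. Then
\begin{equation}\label{eq:low}
\E\big[e^{\eta(B(u')-B(v'))+\kappa(v'-u')}\mid\F_{u'}\big]\le2 .
\end{equation}
For $k=0$ this is trivial, since $u'=v'$. For $k\ge1$, take \eqref{eq:drift} for $k-1$ and raise the variable inside the expectation to the power $\rho=\theta_{k-1}^2/\theta^2\le1/3$. Jensen's inequality gives \eqref{eq:low}, because $\rho/\theta\ge\kappa$ and $6^{1/3}<2$.

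\emph{Step 2: bursts.} Let $s$ be an open time. Let $a$ be the number of nodes that are empty at time $s$ and receive a packet in slot $s$, or the number of entering nodes in the infinite-population model. At most one node succeeds in a slot, so $B(s+1)\ge B(s)-1+a$. We claim that
\begin{equation}\label{eq:burst}
q:=\Pr\{a\ge\theta^3\mid\F_s\}\ge\beta .
\end{equation}
In the $N$-node model, $N/L\ge\theta^3$. We can therefore form $\theta^3$ disjoint groups of at least $N/(2L\theta^3)$ empty nodes. Since $Np\ge1/L$, each group independently receives a packet with probability at least
\[
1-e^{-1/(2L^2\theta^3)}\ge\frac1{4L^2\theta^3}\ge\theta^{-6}.
\]
In the Poisson case the same bound follows by writing $a$ as a sum of $\theta^3$ independent Poisson variables of equal mean. Thus $q\ge\theta^{-6\theta^3}\ge\beta$, as $6\log\theta\le\theta$.

\emph{Step 3: one epoch.} If $r(t)=k$, let $\Psi(t)$ be the number of nodes in heavy classes. Otherwise let $\Psi(t)=B(t)$. In both cases
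\begin{equation}\label{eq:psi}
B(t)-k\theta\le\Psi(t)\le B(t).
\end{equation}
Let $s\ge u$ be a stopping time, and work on the event that $s<v$ and $r(s)=k$. Let $s'$ be the minimum of $v$ and the first time after $s$ with rank $k$. We shall show that
\begin{equation}\label{eq:epoch}
\E[Z\mid\F_s]\le1,\qquad Z=e^{\eta(\Psi(s)-\Psi(s'))+\gamma(s'-s)}.
\end{equation}
All times in $[s+1,s')$ are open and have rank less than $k$. By \eqref{eq:low}, the variable
\[
Z_1=e^{\eta(B(s+1)-B(s'))+\kappa(s'-s-1)}
\]
satisfies $\E[Z_1\mid\F_{s+1}]\le2$. By \eqref{eq:psi} and Step 2,
\[
\Psi(s)-\Psi(s')\le k\theta+1-a+B(s+1)-B(s').
\]
Since $e^{1+\gamma}\le3$, it follows that
\begin{equation}\label{eq:Z}
Z\le3Z_1\,e^{-\eta a-\kappa(s'-s-1)/2}.
\end{equation}
We bound the contributions of four events to $\E[Z\mid\F_s]$.
\begin{enumerate}
\item The event $a\ge\theta^3$ belongs to $\F_{s+1}$. By \eqref{eq:Z}, it contributes at most $6e^{-\theta}q\le q/2$.
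\item By \eqref{eq:Z}, the event $s'-s>T$ contributes at most $6e^{-\theta^5/2}\le\beta/8$.
\item Suppose that $s'-s\le T$ and that the conclusion of Lemma~\ref{lem:twin} fails for the set of all nodes backlogged at time $s$. This has probability at most $2\gamma$. The backlog falls by at most one per slot, so $Z\le e^{\eta(T+k\theta)+\gamma T}\le2^T$. The contribution is at most $2^{T+1}\gamma\le\beta/8$.
\item The remaining event has probability at most $1-q$. On it, every node that was heavy at time $s$ is backlogged at time $s'$, in a class of size at least $\theta$. If $r(s')=k$, such a class is heavy. Hence $\Psi(s')\ge\Psi(s)$ whether or not $r(s')=k$, and $Z\le e^{\gamma T}\le1+\beta/8$.
\end{enumerate}
The total is at most $1-q/2+3\beta/8$. By \eqref{eq:burst}, this proves \eqref{eq:epoch}.

\emph{Step 4: joining the epochs.} Let $s_0$ be the minimum of $v$ and the first time $t\ge u$ with rank $k$. The interval $[s_0,v)$ consists of a bounded number of consecutive epochs as in Step 3. Applying \eqref{eq:epoch} successively gives
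\[
\E\big[e^{\eta(\Psi(s_0)-\Psi(v))+\gamma(v-s_0)}\mid\F_{s_0}\big]\le1 .
\]
By \eqref{eq:psi}, replacing $\Psi$ with $B$ costs a factor of at most $e^{\eta k\theta}\le e$. By \eqref{eq:low}, the interval $[u,s_0)$ contributes a factor of at most $2$. Since $2e<6$, the induction is complete.
\end{proof}

\subsection{Proof of Theorems \ref{th:inf} and \ref{th:sat}}\label{app:conv}
\begin{proof}
Let $\eta=\theta_K^{-2}$ and $\gamma=1/\theta_{K+1}$. In the infinite-population model, apply Proposition~\ref{prop:drift} with $k=K$, $u=0$ and $v=t$. Markov's inequality gives
\[
\Pr\{B(t)\le\gamma t\}\le6e^{-(1-\eta)\gamma t}.
\]
The Borel--Cantelli lemma and \eqref{eq:tower} prove Theorem~\ref{th:inf}.

Now consider the $N$-node model, where $N\ge\theta_{K+1}$ by \eqref{eq:tower}. Suppose that more than $2N/L$ buffers are empty at time $t$. Let $u$ be the least time such that all of $[u,t]$ is open. If $u\ge1$, fewer than $N/L+1$ buffers are empty at time $u$, and so $B(u)-B(t)>N/L-1$. If $u=0$, we use $B(0)-B(t)\ge-N$.

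For each fixed value of $u$, apply Proposition~\ref{prop:drift} with $k=K$, taking for $v$ the minimum of $t$ and the first time from $u$ on that is not open. Markov's inequality and a sum over $u$ bound the probability in \eqref{eq:sat} by
\[
6e^{\eta N-\gamma t}+6e^{-\eta(N/L-1)}\sum_{j\ge0}e^{-\gamma j}.
\]
The first term tends to zero as $t\to\infty$. The series is at most $2/\gamma\le2N$, and $L/\eta\le\theta_K^3\le\log N$. Hence the second term is at most $12Ne^{1-N/\log N}\le e^{-\sqrt N}/2$. This proves \eqref{eq:sat}. It also gives $\E B(t)\ge(1-3/L)N$ for all large $t$, and so $p_{\rm idle}\le3/L$.

It remains to bound the AoI. Fix a large $t_0$ and let $D=NL^4$. Let $G(t)$ be the set of nodes that are backlogged at time $t_0$ and have no success in slots $t_0,\dots,t-1$. Divide the time after $t_0$ into consecutive windows. A window that starts at time $s$ has length $\theta_k^8$, where $k$ is the rank of $G(s)$. By Lemma~\ref{lem:twin}, the conditional expected number of nodes that leave $G$ in this window is at most
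\[
k\theta_k+2\theta_k^8/\theta_{k+1}\le\theta_k^2\le\theta_k^8/L^6 .
\]
The windows that start before $t_0+D$ have total length at most $D+\theta_K^8\le2D$. Therefore
\[
\E|G(t_0+D)|\ge(1-3/L)N-2D/L^6\ge N/2 .
\]
Every member of $G(t_0+D)$ has AoI at least $D$ at time $t_0+D$. As this holds for all large $t_0$, we get $\bar\Delta\ge D/2$. The last inequality in \eqref{eq:satage} follows from $Np\ge1/L$. The limits follow because $L$ can be taken arbitrarily large as $N\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cycle}}\label{app:cycle}
\begin{proof}
We first describe and analyze a program for a nonempty group $U$ of active nodes, and then implement it. The members of $U$ share a program position. Each holds a bounded number of flags, which define subsets of $U$. The instructions are set operations, testing whether a set is empty, testing whether it is a singleton, and \emph{halving} a set. In a halving, each member stays with probability $1/2$, using a fresh coin. Step 4 implements each instruction in a bounded number of slots.

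Write $n=|U|$, $\ell(x)=\log(2x)$ and $\ell=\ell(n)$. The letters $c$ and $C$ denote positive absolute constants. The number $H$ of halvings needed to empty a set of size $n$ satisfies
\begin{equation}\label{eq:H}
\Pr\{H\le j\}=(1-2^{-j})^n,\qquad j=0,1,\dots
\end{equation}
In particular, $\Pr\{H>j\}\le n2^{-j}$, and $\E H^q=O(\ell^q)$ for each fixed $q$.

\emph{Step 1: election.} To elect a member of a nonempty set $X\subseteq U$, halve a copy of $X$ until at most one node is left. If none is left, start again. From a size $y\ge2$, a halving is $y$ times as likely to leave one node as to leave none. So each attempt succeeds with probability at least $2/3$. By Minkowski's inequality, the duration of an election has norm at most $\sum_{i\ge0}3^{-i/2}C\ell=O(\ell)$. The elected node transmits alone in the last singleton test.

\emph{Step 2: sampling.} The following procedure returns a proper subset $S$ of $U$.
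\begin{enumerate}
\item[(a)] Set $R=\emptyset$ and $A=U$. While $A\ne\emptyset$ and $R\ne U$, elect a member of $U\setminus R$, add it to $R$, and halve $A$.
\item[(b)] Reset $A=U$. While $R\ne\emptyset$, halve $A$ four times and replace $R$ with a subset of size $\lfloor|R|/2\rfloor$. The subset is found by electing the members of $R$ one by one and keeping every second one.
\item[(c)] Set $S=U$. While $A\ne\emptyset$, halve $A$ and then halve $S$.
\item[(d)] If $S=U$, set $S=\emptyset$.
\end{enumerate}
After (a), $R$ has size $r=\min\{H,n\}$, with $H$ as in \eqref{eq:H}. Part (b) halves $A$ exactly $J=4(\lfloor\log r\rfloor+1)$ times, so $r^4\le2^J\le16r^4$. Let $H'$ be the number of halvings that empty $A$ after its reset. It is an independent copy of $H$. Given $H$ and $H'$, the size $m_0$ of $S$ after (c) is binomial with mean
\[
\min\{n,\,2^JV\},\qquad V=n2^{-H'}.
\]
From \eqref{eq:H} we obtain
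\[
\Pr\{V\ge x\}\le e^{-x},\quad \Pr\{V\ge\tfrac14\}\ge\tfrac12,\quad \Pr\{r\ge\tfrac\ell2\}\ge\tfrac12 .
\]
Hence $\E m_0^q=O(\ell^{4q})$ for each fixed $q$. For large $n$, the binomial mean is at least $\ell^4/64$ with probability at least $1/4$. Chebyshev's inequality then gives $\Pr\{m_0\ge\ell^4/128\}\ge1/8$. Also $\Pr\{m_0>\ell^5\}=O(1/\ell)$ and $\ell^5<n$. For all large $n$, the final size $m=|S|$ thus satisfies
\begin{equation}\label{eq:m}
\begin{gathered}
\E[m;\,m\le\ell^5]\ge c\ell^4,\qquad \|m\|\le C\ell^4,\\
\E[m;\,m>\ell^5]\le\ell^{-25}\,\E m^6\le C/\ell .
\end{gathered}
\end{equation}
The procedure makes at most $3r$ elections and $O(r+H')$ other instructions. The elections use coins independent of $H$ and $H'$. Conditioning on these two variables shows that the duration of the procedure has norm $O(\ell^2)$.

\emph{Step 3: service.} Let $n_0$ be a large absolute constant, fixed below. The procedure $\mathrm{Serve}_j(U)$ is the following.
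\begin{itemize}
\item If $j=0$ or $|U|\le n_0$, elect the members of $U$ one by one, and return.
\item Otherwise take a sample $S$. If $S\ne\emptyset$, call $\mathrm{Serve}_{j-1}(S)$. Then replace $U$ with $U\setminus S$ and start again.
\end{itemize}
The condition $|U|\le n_0$ is tested by at most $n_0$ elections. When the procedure ends, every member of the original group has been elected, and so has succeeded.

Let $\tau_j(n)$ be its duration. Put $\psi(x)=\min\{x,\ell(x)^5\}$, let $\psi^{(j)}$ be its $j$-fold iterate, and define
\[
h_j(n)=\ell(\psi^{(j)}(n))+1-1/\ell(n).
\]
This function is nondecreasing in $n$, with $1\le h_j(n)\le2\ell(n)$ and $h_0(n)\ge\ell(n)$. We claim that, for an absolute constant $C_*$,
\begin{equation}\label{eq:tau}
\|\tau_j(n)\|\le C_*\,n\,h_j(n)\qquad(j\ge0,\ n\ge1).
\end{equation}
If $j=0$ or $n\le n_0$, this follows from Step 1 once $C_*$ is large in terms of $n_0$. For the other cases we use induction on $j$. For fixed $j$, we cut off $\mathrm{Serve}_j$ after $i$ passes through its loop, use induction on $i$ for all $n$ together, and let $i\to\infty$ by monotone convergence.

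Let $\sigma$ be the duration of the first pass, excluding the execution of $\mathrm{Serve}_{j-1}$. Then $\|\sigma\|\le Cn_0\ell^2\le C_*\ell^2$ if $C_*\ge Cn_0$. Given $\sigma$ and $m$, the induction hypotheses and Minkowski's inequality bound the conditional norm of the total duration by
\[
\sigma+C_*m\,h_{j-1}(m)+C_*(n-m)h_j(n)=C_*(F+Y),
\]
where terms with the factor $m$ vanish if $m=0$, and
\[
F=nh_j(n),\qquad Y=\frac{\sigma}{C_*}-m\big(h_j(n)-h_{j-1}(m)\big).
\]
If $n$ is large and $1\le m\le\ell^5=\psi(n)$, then $\psi^{(j-1)}(m)\le\psi^{(j)}(n)$, and so
\[
h_j(n)-h_{j-1}(m)\ge1/\ell(m)-1/\ell\ge1/\ell .
\]
For every $1\le m\le n$, this difference has absolute value at most $2\ell$. By \eqref{eq:m},
\[
\E Y\le\ell^2-c\ell^3+2C,\qquad \|Y\|\le\ell^2+2C\ell^5 .
\]
These bounds do not involve $j$, $n_0$ or $C_*$. We fix $n_0$ so that all the preceding estimates hold, with $\E Y\le-1$ and $\E Y^2\le n$, for every $n>n_0$. We then fix $C_*$. Since $F\ge n$,
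\[
\E(F+Y)^2\le F^2-2F+n\le F^2,
\]
which proves \eqref{eq:tau}.

The numbers $a_j=\ell(\psi^{(j)}(n))$ satisfy $a_0\le2\lg n$ and $a_{j+1}\le1+5\log a_j$. By induction, $a_j\le32\lg^{(j+1)}n$. Therefore
\begin{equation}\label{eq:tauk}
\|\tau_k(n)\|\le33\,C_*\,n\lg^{(k)}n .
\end{equation}

\emph{Step 4: implementation.} A node is \emph{waiting}, \emph{active} or \emph{suspended}. Initially all nodes are waiting. A waiting node is silent and counts consecutive idle slots. When the count reaches four, it is reset and a new cycle starts. The nodes backlogged at that time become active and run $\mathrm{Serve}_k$.

At a call, the nonempty group $U\setminus S$ is suspended. If $d$ groups are suspended, the active group is running $\mathrm{Serve}_{k-d}$. It does not store $d$. A suspended node holds a counter, which increases by one after a busy slot and decreases by one after an idle slot. Between operations, the suspended groups have counters $2,\dots,d+1$, from the newest to the oldest. They are silent except in the depth test below. The active group can thus make a slot busy by transmitting, with dummy packets if necessary, or idle by keeping silent. The operations are as follows.
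\begin{itemize}
\item \emph{Emptiness test.} The members of the tested set transmit, and all active nodes learn the answer. The active group makes the next slot idle if the first was busy, and busy otherwise. This restores the counters.
\item \emph{Other instructions.} In a singleton test, the set is tested as above, a member that succeeded in the first slot raises a flag, and the flagged set is tested. A set operation or a halving uses one busy slot and one idle slot.
\item \emph{Call.} The active group makes one busy slot. The newly suspended nodes then set their counters to $2$.
\item \emph{Return.} The active group makes one busy slot and becomes waiting, with count zero. If $d\ge1$, three idle slots bring the counters to $0,\dots,d-1$. The group with counter $0$ becomes active and makes one busy slot, which leaves the counters $2,\dots,d$. It then starts $\mathrm{Serve}$ from the top. If $d=0$, four idle slots end the cycle.
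\item \emph{Depth test.} To learn whether $d=k$, that is, whether $j=0$, the active group makes two busy slots and two idle slots. A counter reaches $k+3$ if and only if $d=k$, and then only in the oldest group. An emptiness test follows, in whose first slot only the nodes that reached $k+3$ transmit. They time this with a bounded number of extra states, and then resume with counter $k+1$.
\end{itemize}
A counter reaches $0$ only in a return, and reaches $k+3$ only in a depth test. A cycle with participants begins with a depth test, and so with a busy slot. Until its final return it has no four consecutive idle slots. All waiting nodes therefore agree on the cycle boundaries.

A resumed group always starts from the top, so no return address is stored. The active and waiting modes need a number of states independent of $k$ and $N$, and the suspended mode needs $k+O(1)$ states. Because of the dummy packets, the course of a cycle depends only on its participants and their coins. Its length is at most $\tau_k(n)+4$, and equals four if $n=0$. Now \eqref{eq:tauk} gives \eqref{eq:cycle}.
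\end{proof}

\subsection{Proof of Lemma \ref{lem:age} and Theorem \ref{th:ach}}\label{app:ach}
\begin{proof}
Fix a node $i$ and a time $t$. Let $X_1$ be the time back to its last arrival before slot $t$, and let $X_2,X_3,\dots$ be the earlier inter-arrival times. These are independent geometric variables with mean $1/p$ and variance at most $1/p^2$. Packets are delivered in order, so
\begin{equation}\label{eq:ageQ}
\Delta_i(t)=X_1+\dots+X_{Q_i(t)+1}.
\end{equation}
This gives $p\bar\Delta\ge1$. For any $y>0$, it also gives
\[
\Delta_i(t)\le X_1+\frac{1+y}{p}Q_i(t)+\sup_{n\ge1}\sum_{j=2}^{n}\Big(X_j-\frac{1+y}p\Big).
\]
Kingman's inequality \cite{kingman} states that a random walk started at zero, with i.i.d. increments of mean $-d<0$ and finite variance $\sigma^2$, has expected supremum at most $\sigma^2/(2d)$. Hence $p\bar\Delta\le1+(1+y)\bar Q+1/(2y)$. Taking $y=\bar Q^{-1/2}$ when $\bar Q$ is finite proves Lemma~\ref{lem:age}.

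For Theorem~\ref{th:ach}, let $b=C_1\lg^{(k)}N$ and $c_2=1/(10C_1)$, so that $\lambda b\le1/10$. Consider a cycle that starts with $Z$ packets in total, held by $n\le Z$ nodes. Let $A$ be the number of arrivals during it. Given $\Lambda$, the variable $A$ is binomial with parameters $N\Lambda$ and $p$. Conditionally on the past, we therefore have
\begin{gather*}
\E A=\lambda\,\E\Lambda,\qquad \E[\Lambda A]=\lambda\,\E\Lambda^2,\\
\E[A(A-1)]\le\lambda^2\,\E\Lambda^2 .
\end{gather*}
The next cycle starts with $Z'\le Z-n+A$ packets. Let $f(z)=z(z-1)$, which is nondecreasing on the nonnegative integers. If $Z\le1$, then $Z'\le A$, and $\E f(Z')-f(Z)\le\lambda^2C_1^2$. If $Z\ge2$, then $\|\Lambda\|\le bn$ and $f(Z)-f(Z-n)\ge Zn/2$, so
\[
\E f(Z')-f(Z)\le-\frac{Zn}2+2\lambda bZn+\lambda^2b^2n^2\le-\frac{Zn}4 .
\]
Sum these inequalities over the cycles that start before time $M$. There are at most $M$ of them, and $f$ is nonnegative and initially zero. Thus
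\begin{equation}\label{eq:Zn}
\E\sum_{\text{cycles with }Z\ge2}Zn\le4\lambda^2C_1^2M .
\end{equation}
Each of these cycles with $Z=1$ delivers a different packet generated before time $M$, so their expected number is at most $\lambda M$.

The sum of $\sum_iQ_i(t)$ over the slots of one cycle is at most $\Lambda(Z+A)$. Its conditional mean is at most $\lambda C_1^2$ if $Z=0$, at most $2C_1$ if $Z=1$, and at most $2bZn$ if $Z\ge2$. By \eqref{eq:Zn},
\[
\sum_{t<M}\sum_i\E Q_i(t)\le\big(C_1^2+2C_1+8\lambda bC_1^2\big)\lambda M .
\]
Dividing by $MN$ gives $\bar Q=O(p)$. The other two bounds follow from $1-p_{\rm idle}\le\bar Q$ and Lemma~\ref{lem:age}.
\end{proof}

\subsection{Proof of Theorem \ref{th:csma}}\label{app:csma}
\begin{proof}
\emph{Saturation throughput.} First suppose that the buffers never empty. The stages and counters then form a finite Markov chain. If every draw equals $1$, all $N$ nodes transmit together after at most $W$ idle slots. If they then all draw $0$ for $\bar s$ slots, every node has stage $\bar s$ and counter $0$. Call this configuration $\omega$. It can be reached from every configuration, so the stationary law is unique, and hence symmetric in the nodes. Each node thus has the same almost sure success rate, say $\mu$.

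Divide time into blocks, each ending with its $W$-th idle slot. A block contains at most $W$ runs of busy slots. After a success, all other counters are positive and frozen, so the run continues only if the winner draws $0$. The number of successes in a run is therefore dominated by a geometric variable with mean two. Given the past, the number of successes in a block has mean at most $2W$ and bounded variance.

At the start of a block, at least $N/W$ nodes share a counter value, and they transmit together within the block. Let $d=\lfloor\log_W(N/(8W))\rfloor$. Consider the counters that each of them would draw after $d$ consecutive collisions. These are all zero with probability at least $W^{-d}\ge8W/N$, independently for different nodes. The expected number of such nodes is at least eight. By Chebyshev's inequality, there are at least two with probability at least $1/2$, and then the block lasts at least $d$ slots. The strong law for martingale differences gives $N\mu\le4W/d$.

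\emph{Lower bound.} Return to Bernoulli arrivals, and assume \eqref{eq:csma}, so that $p>\mu$. For any $x>\bar s$, there is a positive probability that every node receives a packet in each of the first $x$ slots and that all draws are $0$. The network is then in configuration $\omega$ with $x$ packets in each buffer. From there it follows the saturated chain until a buffer empties.

For each node, arrivals minus successes of the saturated chain tend to infinity linearly, almost surely. Their infimum is finite, and its law does not depend on $x$. For large $x$, there is thus a positive probability that no buffer ever empties and all grow linearly. By \eqref{eq:ageQ}, $\bar\Delta=\infty$. If \eqref{eq:csma} fails, then $\bar\Delta\ge1/p\ge Nd/(4W)$. This proves the lower bound for every $p$.

\emph{Upper bound.} Define
\begin{gather*}
g=\lceil\log(2NW)\rceil,\qquad h=\bar s+\lceil\log_W(2N)\rceil,\\
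J=W(g+1)+h+1,\qquad \alpha=W^{-h}/8,
\end{gather*}
and take $p=\alpha/(4J)$. Then $1/p=O(N\log N)$. We claim that a node $i$ that is backlogged in any configuration succeeds within $J$ slots with probability at least $\alpha$.

Since $NpJ\le1/2$, no packet arrives in these slots with probability at least $1/2$. Condition on this event. A run of busy slots exceeds $g$ slots only if some node draws $0$ on $g$ consecutive occasions, which has probability at most $N2^{-g}\le1/(2W)$. Node $i$ needs fewer than $W$ idle slots to reach counter zero. With probability at least $1/2$, it therefore transmits within $W(g+1)$ slots.

At that slot, consider the counters that each transmitter would draw after $h$ consecutive collisions. For node $i$ they are all zero with probability at least $W^{-h}$. For any other node this probability is at most $W^{-(h-\bar s)}\le1/(2N)$. So with probability at least $W^{-h}/2$, node $i$ is the only one that draws only zeros. It then keeps transmitting, and is alone after at most $h$ collisions. The product of the three probabilities is at least $\alpha$, as claimed.

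Let $Q$ and $Q'$ be the buffer lengths of node $i$ at consecutive multiples of $J$. Let $A$ count its arrivals in between, and let $I$ indicate that $Q>0$ and the node succeeds in between. Then $Q'\le Q-I+A$, and so
\[
Q'^2-Q^2\le2QA+A^2-QI .
\]
We have $\E A=\alpha/4$ and $\E A^2\le\alpha/2$. Given the past, the right side thus has mean at most $\alpha(1-Q)/2$. Summing over time shows that the average of $\E Q$ at multiples of $J$ is at most one. Hence $\bar Q\le1+\alpha/4\le2$, and Lemma~\ref{lem:age} gives $\bar\Delta\le6/p=O(N\log N)$.
\end{proof}

\end{document}
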